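\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Hg}{H_\gamma}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Ihat}{\widehat{I}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\phihat}{\widehat{\phi}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\PiSD}{\Pi_{\mathrm{SD}}}
\newcommand{\kl}{\mathsf{kl}}
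\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\infnorm}[1]{\lVert #1\rVert_\infty}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{span}}}

\title{Lazy Quantile Planning: The Adaptive Sample Complexity of Discounted RL and Sharp Span-Agnostic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many adaptively chosen generative model queries are needed to solve a discounted Markov decision process with $S$ states and $A$ actions. Finding an $\varepsilon$-optimal policy with probability $1-\delta$ takes $\Theta(SA(1-\gamma)^{-3}\varepsilon^{-2}\log(S/\delta))$ queries. The best earlier bound, due to Zurek and Chen, has $\log(SA/\delta)$ in place of $\log(S/\delta)$ and is unimprovable for nonadaptive sampling. We also obtain matching adaptive bounds for estimating the optimal Q-function. For average reward, the same algorithm attains the complexity $O(SAH\varepsilon^{-2}\log(S/\delta))$ from a given sampling budget, without knowing the optimal bias span $H$. Its nonadaptive version is minimax optimal up to constants, again without knowing $H$, which answers a question of Zurek and Chen. The algorithm computes the fixed point of a pessimistic quantile-based Bellman operator while drawing only those of its defining samples that it needs.
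\end{abstract}

\section{Introduction}

A generative model lets a learner sample a transition from any state-action pair of a Markov decision process (MDP), and each query may depend on the answers received so far. \citet{zc26} recently settled the case in which this freedom is not used. They proved that the minimax sample complexity of discounted reinforcement learning (RL) with nonadaptive queries is $\Theta(SA(1-\gamma)^{-3}\varepsilon^{-2}\log(SA/\delta))$. For unrestricted algorithms, the logarithmic factor was only known to lie between $\log(1/\delta)$ and $\log(SA/\delta)$. In multi-armed bandits, adaptivity is known to remove the factor $\log A$ \citep{emm06}.

Our first result is that the correct factor for MDPs is $\log(S/\delta)$. We give an algorithm which finds an $\varepsilon$-optimal policy with $O(SA(1-\gamma)^{-3}\varepsilon^{-2}\log(S/\delta))$ queries for every $\varepsilon\in(0,\frac{1}{1-\gamma}]$, and we prove a matching lower bound against all adaptive algorithms. Adaptivity therefore saves a factor of order $1+\log A/\log(S/\delta)$. This factor is unbounded in general, and it is constant when $A$ is polynomial in $S/\delta$. For estimating $Q^\star$ we show that a $\log A$ term remains, but that it multiplies only $(1-\gamma)^{-2}$.

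Our second result concerns average reward. The sharp span-based guarantee of \citet{zc26} requires a bound on the optimal bias span as an input. They observe that removing this input by known methods would cost a $\log\log n$ term, with $n$ samples per state-action pair, and they leave open whether that term is avoidable. We show that it is. A single discount factor, chosen independently of the span, gives the optimal nonadaptive rate. Adaptive queries then improve $\log(SA/\delta)$ to $\log(S/\delta)$ here too.

Both results come from one method, which we call \emph{lazy quantile planning}. We define a pessimistic Bellman operator on a table of samples that may be too large to draw in full. Its fixed point is a nonadaptive estimator, so we can analyze it by extending the residual bracketing argument of \citet{zc26} to nonlinear backups. We then show that this fixed point can be computed exactly from a part of the table. Adaptivity thus affects the count of queries but never enters the error analysis.

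\section{Notation and Problem Setup}

Inequalities, products, squares and square roots of vectors are taken entrywise. We write $\min V=\min_sV(s)$ and $\spn{V}=\max_sV(s)-\min V$, and $\zero,\one$ denote the constant vectors. Logarithms are natural.

\paragraph{MDPs}
An MDP has a state space $\cS$ of size $S\geq2$, actions $\cA=\{1,\dots,A\}$, and state-action pairs $\cZ=\cS\times\cA$. Each $z\in\cZ$ has a known reward $r(z)\in[0,1]$ and an unknown next-state distribution $P_z$, viewed as a row vector. The standard deviation
\[
\sigma_z(V):=\sqrt{P_z(V^2)-(P_zV)^2}
\]
is a seminorm of $V\in\R^S$. A stationary policy $\pi$ induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. The set of deterministic stationary policies is $\PiSD$. We identify $\pi\in\PiSD$ with the set $\{(s,\pi(s)):s\in\cS\}\subseteq\cZ$, and $\sigma_\pi(V)$ is the vector with entries $\sigma_{(s,\pi(s))}(V)$.

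\paragraph{Discounted MDPs}
For $\gamma\in(0,1)$ let $\Hg=\frac1{1-\gamma}$, $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$, $V^\star=\max_\pi V^\pi$ and $Q^\star(z)=r(z)+\gamma P_zV^\star$. Some policy in $\PiSD$ attains $V^\star$. A policy is $\varepsilon$-optimal if $V^\pi\geq V^\star-\varepsilon\one$. If $T$ is any monotone $\infnorm{\cdot}$-contraction with fixed point $V$, then iterating $T$ gives the comparison principle
\begin{equation}
U\leq TU\implies U\leq V,\qquad U\geq TU\implies U\geq V.\label{eq:comparison}
\end{equation}

\paragraph{Average-Reward MDPs}
We use the following facts from \citet{puterman}. The gain of a stationary policy is $\rho^\pi=P_\pi^\infty r_\pi$, where $P^\infty_\pi$ is the Ces\`aro limit of the powers of $P_\pi$ and satisfies $P_\pi^\infty P_\pi=P_\pi^\infty$. The bias $h^\pi$ satisfies $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$. A Blackwell-optimal policy exists in $\PiSD$, and its gain and bias are the optimal gain $\rho^\star$ and the optimal bias $h^\star$. If $P$ is weakly communicating, then $\rho^\star$ is a constant vector.

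\subsection{Sampling Model}

A query at $z\in\cZ$ returns a new independent draw from $P_z$. An \emph{adaptive} algorithm uses earlier answers and its own randomness to choose each query and to decide when to stop. A \emph{nonadaptive} algorithm fixes the number of queries at each pair in advance. Our upper bounds limit the number of queries on every run, while our lower bounds apply even to its expectation.

As usual, we may imagine that a table of independent samples $S_z^{(1)},S_z^{(2)},\ldots\sim P_z$, with one row for each $z$, is generated beforehand. A query at $z$ reveals the first unread entry of row $z$. Entries that have been read can be reused at no cost.

\section{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Result & Factor multiplying $SA\Hg^3\varepsilon^{-2}$ & Sampling & Reference\\
\midrule
Upper bound & $\log(SA\Hg/(\varepsilon\delta))$ & Nonadaptive & \citet{li20}\\
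Upper bound & $\log(SA/\delta)$ & Nonadaptive & \citet{zc26}\\
\textbf{Upper bound} & $\log(S/\delta)$ & Adaptive & \textbf{Theorem \ref{thm:discounted}}\\
\midrule
Lower bound & $\log(SA/\delta)$ & Nonadaptive & \citet{zc26}\\
Lower bound & $\log(1/\delta)$ & Adaptive & \citet{feng19}\\
\textbf{Lower bound} & $\log(S/\delta)$ & Adaptive & \textbf{Theorem \ref{thm:lower}}\\
\bottomrule
\end{tabular}
\caption{\textbf{Queries needed for an $\varepsilon$-optimal discounted policy}, up to constants.}
\label{tab:discounted}
\end{table}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Result & Factor multiplying $SA\varepsilon^{-2}$ & Needs $H$ & Reference\\
\midrule
Upper bound & $(H+1)\log^3(SA(H+1)/(\varepsilon\delta))$ & No & \citet{zc25}\\
Upper bound, nonadaptive & $H\log(SA/\delta)$ & Yes & \citet{zc26}\\
Upper bound, nonadaptive & $D\log(SA/\delta)$ & No & \citet{zc26}\\
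\textbf{Upper bound, nonadaptive} & $H\log(SA/\delta)$ & No & \textbf{Theorem \ref{thm:average}}\\
\textbf{Upper bound, adaptive} & $H\log(S/\delta)$ & No & \textbf{Theorem \ref{thm:average}}\\
\midrule
Lower bound, nonadaptive & $D\log(SA/\delta)$ & & \citet{zc26}\\
Lower bound, adaptive & $D\log(1/\delta)$ & & \citet{wwy22}\\
\bottomrule
\end{tabular}
\caption{\textbf{Queries needed for gain within $\varepsilon$ of optimal}, up to constants. Here $H=\spn{h^\star}$, which never exceeds the diameter $D$.}
\label{tab:average}
\end{table}

\paragraph{Discounted MDPs}
The polynomial rate $SA\Hg^3\varepsilon^{-2}$ was established over successively larger ranges of $\varepsilon$ by \citet{amk13}, \citet{sidford18}, \citet{aky20} and \citet{li20}. \citet{clz26} attain it up to logarithms with a model-free method. The work closest to ours is \citet{zc26}; see Table \ref{tab:discounted}. \citet{amk13} also state an adaptive lower bound of order $SA\Hg^3\varepsilon^{-2}\log(SA/\delta)$ for estimating $Q^\star$, whose proof has gaps identified by \citet{zc26}. We return to that claim after Theorem \ref{thm:lower}. For bandits, the adaptive complexity $\Theta(A\varepsilon^{-2}\log(1/\delta))$ is due to \citet{emm06} and \citet{mt04}.

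\paragraph{Average-Reward MDPs}
Reductions to discounted problems were developed by \citet{js21}, \citet{wwy22} and \citet{zc24}. \citet{zc25} first attained the span-based rate without knowing the span, by comparing many discount factors, and \citet{clz26} do so with a model-free method. Both lose logarithmic factors in $1/\varepsilon$. Both also provide stopping rules for a prescribed $\varepsilon$, whereas we work with a prescribed budget, as \citet{zc26} do. Table \ref{tab:average} lists the relevant bounds.

\paragraph{Techniques}
Several of our ingredients are known. Using a quantile of batch means as a one-sided estimate in RL, justified by the inequality of \citet{feige06}, is due to \citet{cr26}, following \citet{clm25}. Our outer loop is a variant of the constraint generation method of \citet{clarkson95} for linear programs; see \citet{dfvr04} for constraint sampling in MDPs. Tests whose sample size grows while a candidate survives are familiar from bandits \citep{emm06,aw20}. Absorbing MDPs come from \citet{aky20}, and monotone residuals along them come from \citet{zc26}. Pessimism with a horizon comparable to the sample size was used for offline average-reward RL by \citet{zzc25}. The new elements here are the ladder of increasing quantile levels, its lazy evaluation, and an analysis of the resulting fixed point that loses neither logarithms nor a second-order term.

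\section{Main Results}

Throughout, $C$ and $c$ denote positive absolute constants. The proofs give explicit values, which are far from optimized.

\subsection{Discounted MDPs}

\begin{theorem}\label{thm:discounted}
Let $\gamma,\delta\in(0,1)$ and $\varepsilon\in(0,\Hg]$.
\begin{enumerate}
\item There is an adaptive algorithm which makes at most
\[
C\,\frac{SA\Hg^3}{\varepsilon^2}\log\frac S\delta
\]
queries and returns $\pihat\in\PiSD$ and $\Vhat\in\R^S$ such that, with probability at least $1-\delta$,
\[
V^{\pihat}\geq\Vhat\geq V^\star-\varepsilon\one.
\]
\item There is an adaptive algorithm which makes at most
\[
C\,\frac{SA}{\varepsilon^2}\Big(\Hg^3\log\frac S\delta+\Hg^2\log A\Big)
\]
queries and returns $\Qhat$ such that $\infnorm{\Qhat-Q^\star}\leq\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The main discounted theorem of \citet{zc26} uses order $SA\Hg^3\varepsilon^{-2}\log(SA/\delta)$ queries for each of these two tasks. Theorem \ref{thm:discounted} improves both bounds over the same range of $\varepsilon$. By their lower bound, no nonadaptive algorithm can satisfy part 1. Since $V^{\pihat}\leq V^\star$, part 1 also estimates $V^\star$ to accuracy $\varepsilon$.

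\subsection{Average-Reward MDPs}

\begin{theorem}\label{thm:average}
There is an adaptive algorithm, whose only parameters are an integer $n\geq1$ and $\delta\in(0,1)$, which makes at most $SAn$ queries and returns $\pihat\in\PiSD$ and $\rhohat\in\R$ with the following property. If $P$ is weakly communicating, then with probability at least $1-\delta$,
\[
\rho^{\pihat}\geq\rhohat\,\one\geq\rho^\star-C\sqrt{\frac{\spn{h^\star}\log(S/\delta)}{n}}\,\one.
\]
There is also a nonadaptive algorithm with the same parameters, making at most $n$ queries per pair, for which this holds with $\log(SA/\delta)$ in place of $\log(S/\delta)$. In both statements $(\rho^\star,h^\star)$ may be replaced by $(\rho^\pi,h^\pi)$ for any fixed $\pi\in\PiSD$ whose gain is constant.
\end{theorem}

The nonadaptive statement matches the $\Omega(SAD\varepsilon^{-2}\log(SA/\delta))$ lower bound of \citet{zc26}. Hence one algorithm attains both their span-based and their diameter-based minimax rates, and ignorance of the span costs only a constant factor. The last sentence of the theorem is an oracle inequality of the kind introduced by \citet{zc25}, here without logarithms of $n$.

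The adaptive statement matches the lower bound of \citet{wwy22} for algorithms with deterministic output policies when $\delta\leq1/S$. We do not claim that it is tight for larger $\delta$.

\subsection{Sample Complexity Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $S\geq3$, $A\geq2$, $\gamma\in[\frac12,1)$, $\varepsilon\in(0,\Hg/40]$ and $\delta\in(0,\frac14]$. Consider an adaptive algorithm which, on every MDP with $S$ states and $A$ actions, makes at most $N$ queries in expectation and succeeds with probability at least $1-\delta$.
\begin{enumerate}
\item If success means returning an $\varepsilon$-optimal stationary policy, possibly randomized, then
\[
N\geq c\,\frac{SA\Hg^3}{\varepsilon^2}\log\frac S\delta.
\]
The same holds if success means returning $\Vhat$ with $\infnorm{\Vhat-V^\star}\leq\varepsilon$.
\item If success means returning $\Qhat$ with $\infnorm{\Qhat-Q^\star}\leq\varepsilon$, then
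\[
N\geq c\,\frac{SA}{\varepsilon^2}\Big(\Hg^3\log\frac S\delta+\Hg^2\log A\Big).
\]
\end{enumerate}
\end{theorem}

Thus both parts of Theorem \ref{thm:discounted} are optimal up to constants. The two theorems also decide the claim of \citet{amk13}. A lower bound of order $SA\Hg^3\varepsilon^{-2}\log(SA/\delta)$ for estimating $Q^\star$ is true when $A$ is polynomial in $S/\delta$, which suffices for a worst-case statement in terms of the number of pairs alone. It is false when $\Hg$ and $\log A/\log(S/\delta)$ are both large. Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\section{Algorithm and Proof Ideas}

Two kinds of estimation error can spoil a policy. A pair used by an optimal policy may be underestimated, and there are only $S$ such pairs. A pair used by the output policy may be overestimated, and there are $SA$ candidates. Only the second kind calls for $\log A$, and it matters only for pairs that end up being selected. We would therefore like to spend extra samples on promising pairs alone. Unlike in a bandit, however, whether a pair is promising depends on the estimated values of other states, and these are themselves inflated by maximizing over noisy actions.

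\subsection{Quantile Backups}

Fix $\gamma,\delta\in(0,1)$ and an integer batch size $b\geq1$. Set
\begin{equation}
\ell:=\Big\lceil\log\frac{8S}\delta\Big\rceil\geq3,\qquad m_k:=2^{15}\,8^k\,\ell,\qquad q_k:=\frac{3-2^{-k}}{64}\qquad(k\geq0),\label{eq:parameters}
\end{equation}
and let $K$ be the smallest integer $K\geq0$ with $15\cdot8^K\ell\geq\log A$. The levels $q_k$ increase within $[\frac2{64},\frac3{64})$, and each $q_km_k$ is a positive integer. We use the first $m_Kb$ entries of each row of the table, divided into $m_K$ batches.

\begin{definition}
For $z\in\cZ$ and $V\in\R^S$, the $j$th batch value is
\[
X_{z,j}(V):=\frac1{b+1}\Big(\min V+\sum_{i=(j-1)b+1}^{jb}V\big(S_z^{(i)}\big)\Big).
\]
Let $L_{z,k}(V)$ be the $(q_km_k)$th smallest of $X_{z,1}(V),\dots,X_{z,m_k}(V)$, and define
\[
L_z(V):=\min_{0\leq k\leq K}L_{z,k}(V),\qquad T_zV:=r(z)+\gamma L_z(V).
\]
A set $G\subseteq\cZ$ is \emph{admissible} if it contains a pair at every state. For such a set define
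\[
(T_GV)(s):=\max_{a:(s,a)\in G}T_{(s,a)}V.
\]
\end{definition}

Each $X_{z,j}$ is monotone in $V$, vanishes at $\zero$, and increases by $t$ when $t\one$ is added to $V$. Order statistics and minima inherit these properties. Hence $T_G$ is a monotone $\gamma$-contraction in $\infnorm{\cdot}$. We denote its fixed point by $\Vhat_G$; it depends only on the rows in $G$. By \eqref{eq:comparison},
\begin{equation}
\zero\leq\Vhat_G\leq\Vhat_{\cZ}.\label{eq:nested}
\end{equation}
A pair $z=(s,a)\in G$ is \emph{active in $G$} if $T_z\Vhat_G=\Vhat_G(s)$. A policy $\pi\subseteq G$ is \emph{greedy for $G$} if all its pairs are active in $G$. Such a policy always exists, and it satisfies $\Vhat_\pi=\Vhat_G$.

The top level $K$ has enough batches to prevent overestimation at all $SA$ pairs. Every level has enough batches to prevent serious underestimation at $S$ given pairs. Section \ref{sec:concentration} shows that these facts remain usable at the data-dependent fixed point.

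\subsection{Lazy Evaluation}

Our estimator is $\Vhat_\cZ$. Reading its whole table would take order $SAb\log(SA/\delta)$ queries, and Algorithm \ref{alg:main} avoids doing so.

\begin{algorithm}[ht]
\caption{Lazy Quantile Planning}\label{alg:main}
\begin{algorithmic}[1]
\Require Discount factor $\gamma$, batch size $b$, failure probability $\delta$
\State Read the first $m_0$ batches of every row
\State Draw $S\lceil\sqrt A\,\rceil$ \emph{seed} pairs independently and uniformly from $\cZ$
\State Let $G$ consist of the seed pairs and the pairs $(s,1)$, $s\in\cS$
\Loop
  \State Read the first $m_K$ batches of every row in $G$, and compute $V\gets\Vhat_G$
  \For{$z=(s,a)\notin G$}
    \For{$k=0,\dots,K$}
      \State Read the first $m_k$ batches of row $z$
      \State If $r(z)+\gamma L_{z,k}(V)\leq V(s)$, \emph{dismiss} $z$ at level $k$ and go to the next pair
    \EndFor
  \EndFor
  \State Let $F$ be the set of pairs outside $G$ that were not dismissed in this round
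  \State If $F=\emptyset$, \textbf{return} $\Vhat:=V$ and a policy $\pihat$ that is greedy for $G$
  \State $G\gets G\cup F$
\EndLoop
\Statex \textbf{Cap:} if a read would raise the number of queries above $2^{19}SA\ell b$, stop and return $\Vhat:=\zero$ with an arbitrary $\pihat\in\PiSD$.
\end{algorithmic}
\end{algorithm}

Because $L_z$ is a minimum over levels, any single level can prove that $T_zV\leq V(s)$. Because the $q_k$ increase, it is rare for a higher level to prove this when the preceding level does not. Nearly all dismissals therefore happen at level $0$, however close the pair is to being optimal. The random seed ensures that few pairs escape dismissal. Section \ref{sec:queries} makes this precise.

We count only queries. The map $T_G$ has finitely many affine pieces, each a contraction, so $\Vhat_G$ can be found exactly by a finite search.

\subsection{Removing Knowledge of the Span}

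The span-based discounted bound of \citet{zc26} contains a second-order term of size $\Hg^2\log(SA/\delta)/n$. Balancing it against the discounting error is what makes their horizon depend on the span. Our Theorem \ref{thm:core} has no such term. Pessimism gives $V^{\pihat}\geq\Vhat$ however large the span of $\Vhat$ is, and the remaining error involves only the span of a fixed comparator's value function. We can therefore take $\Hg$ proportional to $b$, which makes the discounting error lower order for every span at once.

\section{Error Decomposition}

No randomness is involved in this section. Define the seminorm
\begin{equation}
w_z(V):=\frac{8\sigma_z(V)}{\sqrt b}+\frac{\spn V}{b},\label{eq:width}
\end{equation}
and for $\pi\in\PiSD$ let $w_\pi(V)$ be the vector with entries $w_{(s,\pi(s))}(V)$. Write $\kappa:=(1-\gamma)b$. We fix $\pi\in\PiSD$ and put $R:=(I-\gamma P_\pi)^{-1}$, so that $(1-\gamma)R$ is a stochastic matrix.

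We begin with a version of the total variance bound of \citet{amk13} that needs only a Bellman inequality.

\begin{lemma}\label{lem:variance}
If $f,g\geq\zero$ and $f\leq g+\gamma P_\pi f$, then
\[
\gamma\infnorm{R\sigma_\pi(f)}\leq\sqrt{2\Hg\infnorm f\infnorm{Rg}}.
\]
\end{lemma}
\begin{proof}
Let $y=\gamma P_\pi f$. Since $f\geq\zero$ and $y\geq f-g$, we have $y^2\geq2fy-f^2\geq f^2-2fg$. Hence
\[
\gamma^2\sigma_\pi(f)^2=\gamma^2P_\pi(f^2)-y^2\leq-(I-\gamma P_\pi)(f^2)+2\infnorm f\,g.
\]
Multiplying by the nonnegative matrix $R$ gives $\gamma^2R(\sigma_\pi(f)^2)\leq2\infnorm f\,Rg$. Finally, Jensen's inequality for the rows of $(1-\gamma)R$ gives $R\sigma_\pi(f)\leq\sqrt{\Hg R(\sigma_\pi(f)^2)}$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\kappa\geq1024$. Suppose that $U\in\R^S$ satisfies $U\leq V^\pi$ and $U\geq r_\pi+\gamma P_\pi U-\gamma w_\pi(U)$. Then
\[
\infnorm{V^\pi-U}\leq23\,\Hg\sqrt{\frac{\spn{V^\pi}}b}.
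\]
\end{lemma}
\begin{proof}
Put $\Delta=V^\pi-U\geq\zero$, $g=\gamma w_\pi(U)\geq\zero$ and $x=\infnorm{Rg}$. Subtracting the hypothesis from the Bellman equation of $V^\pi$ gives $\Delta\leq g+\gamma P_\pi\Delta$. Thus $\Delta\leq Rg$, and $\spn\Delta\leq\infnorm\Delta\leq x$. Since each $w_z$ is a seminorm,
\begin{equation}
x\leq\gamma\infnorm{Rw_\pi(V^\pi)}+\gamma\infnorm{Rw_\pi(\Delta)}.\label{eq:split}
\end{equation}
Lemma \ref{lem:variance} with $f=\Delta$ bounds the second term:
\[
\gamma\infnorm{Rw_\pi(\Delta)}\leq\frac8{\sqrt b}\sqrt{2\Hg x^2}+\frac{\Hg x}b=\Big(8\sqrt{\frac2\kappa}+\frac1\kappa\Big)x\leq\frac x2.
\]
For the first term let $M=\spn{V^\pi}$ and $f=V^\pi-(\min V^\pi)\one$. Then $f\geq\zero$, $\infnorm f=M$, $\sigma_\pi(f)=\sigma_\pi(V^\pi)$, and
\[
f=r_\pi-(1-\gamma)(\min V^\pi)\one+\gamma P_\pi f\leq\one+\gamma P_\pi f.
\]
Applying Lemma \ref{lem:variance} to the pair $f,\one$, and using $M/b\leq1/\kappa\leq32^{-2}$, we get
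\[
\gamma\infnorm{Rw_\pi(V^\pi)}\leq\Hg\Big(8\sqrt{\frac{2M}b}+\frac Mb\Big)\leq\Big(8\sqrt2+\frac1{32}\Big)\Hg\sqrt{\frac Mb}.
\]
Substitute both bounds into \eqref{eq:split}. The claim follows because $2(8\sqrt2+\frac1{32})<23$.
\end{proof}

\section{Concentration Inequalities}\label{sec:concentration}

\subsection{Fixed vector case}

The first two parts of the next lemma follow the quantile-of-means argument of \citet{cr26}. The third part is the reason for letting $q_k$ increase.

\begin{lemma}\label{lem:fixed}
Fix $z\in\cZ$, $V\in\R^S$ and $x\in\R$. Then
\begin{enumerate}
\item $\PP\big(L_z(V)>P_zV\big)\leq e^{-\ell}/A$;
\item $\PP\big(L_z(V)<P_zV-w_z(V)\big)\leq e^{-\ell}$;
\item $\PP\big(L_{z,k}(V)>x\geq L_{z,k+1}(V)\big)\leq e^{-2^k\ell}$ for $0\leq k<K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables $X_j:=X_{z,j}(V)$ are i.i.d. Note that $2m_k/64^2=16\cdot8^k\ell$.

\emph{Part 1.} We claim that $\PP(X_1\leq P_zV)\geq\frac1{13}>\frac4{64}$. Let $\mu=P_zV-\min V$. If $\mu=0$, then $X_1=P_zV$ almost surely. Otherwise the variables $Y_i=(V(S_z^{(i)})-\min V)/\mu$ are independent and nonnegative with mean $1$, and
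\[
X_1=\min V+\frac\mu{b+1}\sum_{i=1}^bY_i.
\]
The claim now follows from Lemma \ref{lem:feige}. If $L_z(V)>P_zV$, then $L_{z,K}(V)>P_zV$, so the fraction of $j\leq m_K$ with $X_j\leq P_zV$ is less than $q_K<\frac3{64}$. By Hoeffding's inequality (Lemma \ref{lem:hoeffding}) and the choice of $K$, this has probability at most $\exp(-16\cdot8^K\ell)\leq e^{-\ell}/A$.

\emph{Part 2.} We have $\E X_1=P_zV-\frac{\mu}{b+1}\geq P_zV-\spn V/b$, and the variance of $X_1$ is at most $\sigma_z(V)^2/b$. Chebyshev's inequality gives $\PP(X_1<P_zV-w_z(V))\leq\frac1{64}$. If $L_{z,k}(V)<P_zV-w_z(V)$, then the fraction of $j\leq m_k$ with $X_j<P_zV-w_z(V)$ is at least $q_k\geq\frac2{64}$. By Hoeffding's inequality, the probability that this happens for some $k$ is at most $\sum_{k\geq0}\exp(-16\cdot8^k\ell)\leq e^{-\ell}$.

\emph{Part 3.} Let $p=\PP(X_1\leq x)$, and let $\widehat p_k$ be the fraction of $j\leq m_k$ with $X_j\leq x$. The event in question is $\{\widehat p_k<q_k,\ \widehat p_{k+1}\geq q_{k+1}\}$. Put $t=(q_{k+1}-q_k)/2=2^{-k-8}$. If $p\geq q_k+t$, the event implies $\widehat p_k<p-t$. If $p<q_k+t$, it implies $\widehat p_{k+1}>p+t$. In either case its probability is at most $\exp(-2m_kt^2)=e^{-2^k\ell}$.
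\end{proof}

\subsection{Empirical fixed point case}

We now pass from a fixed vector to $\Vhat_G$ by adapting the bracketing argument of \citet{zc26}. In particular, \eqref{eq:transfer} below is their variance transfer inequality. Apart from Lemma \ref{lem:fixed}, the only properties of $L_z$ that we need are monotonicity and invariance under constant shifts in the sense $L_z(V+t\one)=L_z(V)+t$.

\begin{lemma}\label{lem:bracket}
Let $\kappa\geq1024$. Fix a nonrandom admissible set $G$ and a pair $z=(s,a)\in G$. Then
\begin{enumerate}
\item $\PP\big(z\text{ is active in }G\text{ and }\Vhat_G(s)>r(z)+\gamma P_z\Vhat_G\big)\leq e^{-\ell}/A$;
\item $\PP\big(\Vhat_G(s)<r(z)+\gamma P_z\Vhat_G-\gamma w_z(\Vhat_G)\big)\leq e^{-\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\in\R$ define an operator $T^u$ by $(T^uV)(s)=u$ and $(T^uV)(s')=(T_GV)(s')$ for $s'\neq s$. It is a monotone $\gamma$-contraction. Let $W_u$ be its fixed point. We condition on all rows other than $z$. The family $(W_u)_{u\in\R}$ is then nonrandom, and the law of row $z$ is unchanged. For $\uhat:=\Vhat_G(s)$, the vector $\Vhat_G$ is a fixed point of $T^{\uhat}$, so $W_{\uhat}=\Vhat_G$.

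Define three residuals:
\[
\phihat(u):=u-T_zW_u,\qquad\phi(u):=u-r(z)-\gamma P_zW_u,\qquad\psi(u):=\phi(u)+\gamma w_z(W_u).
\]
Since $z\in G$, we have $\phihat(\uhat)\geq0$, with equality if $z$ is active in $G$.

\emph{Monotonicity.} Let $u<v$, $t=v-u$ and $Y=W_v-W_u$. Directly from the definitions, $T^vW_u\geq W_u$ and $T^v(W_u+t\one)\leq W_u+t\one$. So \eqref{eq:comparison} gives
\[
\zero\leq Y\leq t\one.
\]
Consequently all three residuals are continuous, and both $\phihat$ and $\phi$ increase by at least $(1-\gamma)t$ between $u$ and $v$. In particular, $\phi(v)-\phi(u)\geq(1-\gamma)\spn Y$. Next let $y=P_zY\in[0,t]$. From $Y^2\leq tY$ we get $\sigma_z(Y)^2\leq y(t-y)$, and so by AM-GM,
\begin{equation}
\phi(v)-\phi(u)=(t-y)+(1-\gamma)y\geq2\sqrt{1-\gamma}\,\sigma_z(Y).\label{eq:transfer}
\end{equation}
Inserting the last two bounds into \eqref{eq:width} yields
\[
|w_z(W_v)-w_z(W_u)|\leq w_z(Y)\leq\Big(\frac4{\sqrt\kappa}+\frac1\kappa\Big)\big(\phi(v)-\phi(u)\big)\leq\frac{\phi(v)-\phi(u)}2.
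\]
Thus $\psi(v)-\psi(u)\geq(1-\gamma)t/2$. It follows that all three residuals are increasing bijections of $\R$. Let $u_0$ be the zero of $\phi$ and $u_1$ the zero of $\psi$. Both are nonrandom under our conditioning.

\emph{Part 1.} By Lemma \ref{lem:fixed}, $L_z(W_{u_0})\leq P_zW_{u_0}$ except with probability $e^{-\ell}/A$. In that case $\phihat(u_0)\geq\phi(u_0)=0$. If $z$ is active, then $\phihat(\uhat)=0$, so $\uhat\leq u_0$ and hence $\phi(\uhat)\leq0$. This says that $\Vhat_G(s)\leq r(z)+\gamma P_z\Vhat_G$.

\emph{Part 2.} By Lemma \ref{lem:fixed}, $L_z(W_{u_1})\geq P_zW_{u_1}-w_z(W_{u_1})$ except with probability $e^{-\ell}$. In that case $\phihat(u_1)\leq\psi(u_1)=0\leq\phihat(\uhat)$. So $u_1\leq\uhat$ and hence $\psi(\uhat)\geq0$. This says that $\Vhat_G(s)\geq r(z)+\gamma P_z\Vhat_G-\gamma w_z(\Vhat_G)$.

Averaging over the other rows removes the conditioning.
\end{proof}

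\section{Query Complexity of Lazy Evaluation}\label{sec:queries}

Here we study Algorithm \ref{alg:main} with its cap removed, and show that the cap is rarely reached. A \emph{round} is one pass through the main loop. For $V\in\R^S$ let
\[
\Viol(V):=\{(s,a)\in\cZ:T_{(s,a)}V>V(s)\}.
\]
A pair $z=(s,a)\notin G$ is dismissed exactly when $T_zV\leq V(s)$, and no pair of $G$ lies in $\Viol(\Vhat_G)$. Hence $F=\Viol(V)$ in every round. The following progress argument is that of \citet{clarkson95}, with a greedy policy in the role of an optimal basis.

\begin{lemma}\label{lem:rounds}
The uncapped algorithm stops within $S+1$ rounds. It returns $\Vhat=\Vhat_\cZ$ and a policy that is greedy for $\cZ$.
\end{lemma}
\begin{proof}
If $F=\emptyset$, then $T_\cZ V\leq V=T_GV\leq T_\cZ V$. So $V=\Vhat_\cZ$, and every pair that is active in $G$ is active in $\cZ$.

Fix a policy $\pi^\circ$ that is greedy for $\cZ$, and suppose $F\cap\pi^\circ=\emptyset$ in some round. Then $T_{\pi^\circ}V\leq V$, so \eqref{eq:comparison} and \eqref{eq:nested} give $\Vhat_\cZ=\Vhat_{\pi^\circ}\leq V\leq\Vhat_\cZ$. Thus $V=\Vhat_\cZ$ and $F=\emptyset$. Every nonfinal round therefore adds to $G$ a new one of the $S$ pairs of $\pi^\circ$.
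\end{proof}

The vector $V$ tested in a round depends on the samples used to test it. However, it always equals $\Vhat_\pi$ for one of the $A^S$ policies $\pi$, and $\Vhat_\pi$ is independent of all but $S$ rows. We can afford a union bound over policies because we apply it to the total cost of a round rather than to an estimation error.

\begin{lemma}\label{lem:budget}
With probability at least $1-2e^{-\ell}$, the uncapped algorithm reads at most $10SAm_0$ batches, and so makes fewer than $2^{19}SA\ell b$ queries. If $K=0$, it reads exactly $m_0$ batches of every row.
\end{lemma}
\begin{proof}
The case $K=0$ is immediate, so let $K\geq1$. Minimality of $K$ gives $\log A>15\cdot8^{K-1}\ell\geq45$. Hence $S\leq e^\ell\leq A^{1/15}$ and $\log^2A\leq A^{1/4}$. With $\lambda:=S\log A+\ell$, it follows that
\begin{equation}
m_K=8^Km_0\leq\frac{m_0\log A}3,\qquad\lambda\leq2S\log A,\qquad S\log^2A\leq\sqrt A.\label{eq:largeA}
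\end{equation}
Note also that $|\PiSD|\,e^{-\lambda}=e^{-\ell}$.

\emph{Pairs that enter $G$.} Condition on the table, which fixes the sets $\Viol(\Vhat_\pi)$ for $\pi\in\PiSD$. The seed pairs all miss a given set of more than $\lambda\sqrt A$ pairs with probability at most
\[
\exp\Big(-S\sqrt A\cdot\frac{\lambda\sqrt A}{SA}\Big)=e^{-\lambda}.
\]
So with probability at least $1-e^{-\ell}$, every set $\Viol(\Vhat_\pi)$ that contains no seed pair has size at most $\lambda\sqrt A$. In each round $F$ is such a set: it equals $\Viol(\Vhat_\pi)$ for any $\pi$ greedy for $G$, and it is disjoint from $G$. By Lemma \ref{lem:rounds} and \eqref{eq:largeA}, the final set $G$ then has size at most
\[
S+2S\sqrt A+S\lambda\sqrt A\leq3S^2\sqrt A\log A.
\]
The number of batches read from its rows is at most
\begin{equation}
3S^2\sqrt A\,(\log A)\,m_K\leq S^2\sqrt A\,(\log^2A)\,m_0\leq SAm_0.\label{eq:costG}
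\end{equation}

\emph{Pairs that never enter $G$.} Let $\omega_z(V):=m_k$ if the inner loop, run on $z$ with the vector $V$, dismisses $z$ at a level $k\geq1$. Otherwise let $\omega_z(V):=0$. Dismissal of $z=(s,a)$ at level $k+1$ requires $L_{z,k}(V)>x\geq L_{z,k+1}(V)$, where $x=(V(s)-r(z))/\gamma$. For nonrandom $V$, part 3 of Lemma \ref{lem:fixed} and the inequality $2^k\ell\geq\ell+3k$ therefore give
\[
\E\,\omega_z(V)\leq\sum_{k\geq0}m_{k+1}e^{-2^k\ell}\leq8m_0e^{-\ell}\sum_{k\geq0}(8e^{-3})^k\leq14m_0e^{-\ell}.
\]
Fix $\pi\in\PiSD$ and condition on its $S$ rows. Then $\Vhat_\pi$ is nonrandom, and the variables $\omega_z(\Vhat_\pi)/m_K$ for $z\notin\pi$ are independent and lie in $[0,1]$. By Lemma \ref{lem:chernoff} and a union bound over $\pi$, with probability at least $1-e^{-\ell}$,
\begin{equation}
\sum_{z\notin\pi}\omega_z(\Vhat_\pi)\leq28SAm_0e^{-\ell}+\lambda m_K\qquad\text{for all }\pi\in\PiSD.\label{eq:waste}
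\end{equation}
A pair $z$ that never enters $G$ is dismissed in every round. The number of batches read from its row is thus at most $m_0$ plus the sum of $\omega_z(V)$ over the rounds. In each round we apply \eqref{eq:waste} to a policy $\pi\subseteq G$ that is greedy for $G$. There are at most $2S$ rounds, so these pairs together cost at most
\[
SAm_0+2S\big(28SAm_0e^{-\ell}+\lambda m_K\big)\leq SAm_0+7SAm_0+\tfrac43S\sqrt A\,m_0\leq9SAm_0
\]
batches, where we used $Se^{-\ell}\leq\frac18$ and \eqref{eq:largeA}. Adding \eqref{eq:costG} proves the lemma.
\end{proof}

\section{Proofs of Main Results}

Theorems \ref{thm:discounted} and \ref{thm:average} both follow from one guarantee for Algorithm \ref{alg:main}.

\begin{theorem}\label{thm:core}
Let $\gamma,\delta\in(0,1)$, let $b\geq1024\Hg$ be an integer, and fix $\pi\in\PiSD$. Algorithm \ref{alg:main} makes at most $2^{19}SA\ell b$ queries, and its output satisfies $\Vhat\geq\zero$. With probability at least $1-\delta$,
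\[
V^{\pihat}\geq\Vhat\geq V^\pi-23\,\Hg\sqrt{\frac{\spn{V^\pi}}b}\,\one.
\]
\end{theorem}
\begin{proof}
The first two claims follow from the cap and \eqref{eq:nested}. For the last, we exclude the failure event of Lemma \ref{lem:budget}, the events in part 1 of Lemma \ref{lem:bracket} for $G=\cZ$ and all $z\in\cZ$, and the events in both parts of Lemma \ref{lem:bracket} for $G=\pi$ and all $z\in\pi$. Their total probability is at most $(2+S+2S)e^{-\ell}\leq\delta$.

On the remaining event the cap is not reached. By Lemma \ref{lem:rounds}, $\Vhat=\Vhat_\cZ$ and every pair of $\pihat$ is active in $\cZ$. Hence $\Vhat\leq r_{\pihat}+\gamma P_{\pihat}\Vhat$, and \eqref{eq:comparison} gives $\Vhat\leq V^{\pihat}$.

Now let $U=\Vhat_\pi$. Every pair of $\pi$ is active in $\pi$, so
\[
r_\pi+\gamma P_\pi U-\gamma w_\pi(U)\leq U\leq r_\pi+\gamma P_\pi U.
\]
The right inequality gives $U\leq V^\pi$ by \eqref{eq:comparison}, so Lemma \ref{lem:error} applies to $U$. Since $\Vhat\geq U$ by \eqref{eq:nested}, the theorem follows.
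\end{proof}

Below we use that $\ell\leq6\log(S/\delta)$, which holds because $S\geq2$.

\begin{proof}[Proof of Theorem \ref{thm:discounted}]
Take $b=\lceil1024\Hg^3/\varepsilon^2\rceil$, which is at least $1024\Hg$ because $\varepsilon\leq\Hg$. Apply Theorem \ref{thm:core} with an optimal policy $\pi\in\PiSD$. Since $\spn{V^\star}\leq\Hg$, the error is at most $\frac{23}{32}\varepsilon$. The number of queries is at most $2^{30}SA\ell\Hg^3/\varepsilon^2$. This proves part 1.

For part 2, run the same algorithm with failure probability $\delta/2$. Then draw
\[
n'=\big\lceil8\Hg^2\varepsilon^{-2}\log(4SA/\delta)\big\rceil
\]
new samples at each pair $z$, let $\Phat_z$ be their empirical distribution, and return $\Qhat(z)=r(z)+\gamma\Phat_z\Vhat$. Condition on a successful first stage, so that $\zero\leq\Vhat\leq\Hg\one$ and $\infnorm{\Vhat-V^\star}\leq\frac{23}{32}\varepsilon$. By Hoeffding's inequality and a union bound, $|(\Phat_z-P_z)\Vhat|\leq\varepsilon/4$ for all $z$ with probability at least $1-\delta/2$. In that case $\infnorm{\Qhat-Q^\star}\leq\frac{23}{32}\varepsilon+\frac14\varepsilon\leq\varepsilon$. The second stage makes $O(SA\Hg^2\varepsilon^{-2}(\log(S/\delta)+\log A))$ queries.
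\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
Fix $\pi\in\PiSD$ with constant gain $\rho^\pi=\rho\one$, and put $H=\spn{h^\pi}$. A Blackwell-optimal $\pi$ gives the case $(\rho^\star,h^\star)$. Let $b=\lfloor n/(2^{19}\ell)\rfloor$. We show that with probability at least $1-\delta$,
\begin{equation}
\rho^{\pihat}\geq\rhohat\,\one\qquad\text{and}\qquad\rho-\rhohat\leq2^{17}\sqrt{H\ell/n}.\label{eq:avggoal}
\end{equation}

\emph{Case 1: $b>1024$.} Run Algorithm \ref{alg:main} with batch size $b$ and $\gamma=1-1024/b$, and set $\rhohat=(1-\gamma)\min\Vhat\geq0$. This takes at most $SAn$ queries. We work on the event of Theorem \ref{thm:core}. There,
\[
\rho^{\pihat}=P^\infty_{\pihat}(I-\gamma P_{\pihat})V^{\pihat}=(1-\gamma)P_{\pihat}^\infty V^{\pihat}\geq\rhohat\,\one.
\]
From $r_\pi=\rho\one+(I-P_\pi)h^\pi$ we obtain the standard identity
\[
V^\pi=\Hg\rho\one+h^\pi-(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi h^\pi.
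\]
The matrix $(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi$ is stochastic. Hence $\infnorm{V^\pi-\Hg\rho\one}\leq H$ and $\spn{V^\pi}\leq2H$. Combining this with Theorem \ref{thm:core} and the trivial bound $\rho-\rhohat\leq1$ gives
\[
\rho-\rhohat\leq\min\Big\{1,\frac{1024H}b\Big\}+23\sqrt{\frac{2H}b}\leq65\sqrt{\frac Hb},
\]
where we used $\min\{1,x\}\leq\sqrt x$. Since $b\geq n/(2^{20}\ell)$, we obtain \eqref{eq:avggoal}.

\emph{Case 2: $b\leq1024$.} Make no queries. Let $\pihat$ maximize the immediate reward at each state, and set $\rhohat=\min r_{\pihat}\geq0$. Then $\rho^{\pihat}\geq\rhohat\,\one$ and $r_{\pihat}\geq r_\pi\geq(\rho-H)\one$. Thus $\rho-\rhohat\leq\min\{1,H\}\leq\sqrt H$. In this case $n\leq2^{30}\ell$, so \eqref{eq:avggoal} holds again.

For the nonadaptive statement, run the same procedure with $\delta/A$ in place of $\delta$. Then $\ell\geq\log A$, so $K=0$. By Lemma \ref{lem:budget}, in Case 1 every pair is queried exactly $m_0b\leq n$ times.
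\end{proof}

\section{Conclusion}

Together with the nonadaptive results of \citet{zc26}, our theorems give the minimax sample complexity of discounted policy learning, up to constants, under both forms of access to a generative model. They also show that the sharp nonadaptive average-reward rate needs no information about the span. The adaptive average-reward problem remains open by the gap between $\log(1/\delta)$ and $\log(S/\delta)$. Our lower bound uses many disconnected subproblems with different optimal values, so it does not carry over to weakly communicating MDPs.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeffding}
Let $\overline Y$ be the average of $m$ independent variables in $[0,1]$, and let $t>0$. Each of the events $\overline Y\geq\E\overline Y+t$ and $\overline Y\leq\E\overline Y-t$ has probability at most $e^{-2mt^2}$.
\end{lemma}

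\begin{lemma}\label{lem:chernoff}
If $Y_1,\dots,Y_m\in[0,1]$ are independent and $\lambda>0$, then $\PP(\sum_iY_i>2\sum_i\E Y_i+\lambda)\leq e^{-\lambda}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\leq1+2y$, so $\E\exp(\sum_iY_i)\leq\exp(2\sum_i\E Y_i)$. Apply Markov's inequality.
\end{proof}

The next lemma is a special case of \citet[Theorem 1]{feige06}.

\begin{lemma}\label{lem:feige}
If $Y_1,\dots,Y_b$ are independent and nonnegative with mean $1$, then $\PP(\sum_iY_i<b+1)\geq\frac1{13}$.
\end{lemma}

Let $\kl(p,q)$ denote the relative entropy between Bernoulli laws with parameters $p$ and $q$. We use the standard bounds
\begin{equation}
p\log\frac1q-\log2\leq\kl(p,q)\leq\frac{(p-q)^2}{q(1-q)}.\label{eq:kl}
\end{equation}
The following change of measure is a special case of \citet[Lemma 1]{kcg16}.

\begin{lemma}\label{lem:change}
An adaptive algorithm flips coins from a finite collection. Let $\PP$ and $\PP'$ be its laws under two assignments of biases that differ only in one coin, whose bias is $p\in(0,1)$ under $\PP$ and $p'\in(0,1)$ under $\PP'$. Suppose the algorithm stops almost surely under both, and let $\tau$ count the flips of that coin. Then every event $E$ determined by the output satisfies
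\[
\E_{\PP}[\tau]\,\kl(p,p')\geq\kl\big(\PP(E),\PP'(E)\big).
\]
\end{lemma}

\section{Adaptive Lower Bound Proof}\label{app:lower}

\subsection{A Direct-Sum Lemma}

A family with a single planted pair cannot force a factor $\log S$, since an adaptive algorithm can treat it as one bandit problem. We instead allow a planted pair at every state. The resulting logarithm is analogous to the one in noisy query complexity \citep{frpu94}.

Let $d\geq2$ and $B\geq1$ be integers, and let $p_0,p_1\in(0,1)$ be distinct. There are $dB$ coins, indexed by $1\leq i\leq d$ and $1\leq j\leq B$. Under the parameter $\theta\in\{0,\dots,B\}^d$, coin $(i,j)$ has bias $p_1$ if $\theta_i=j$ and bias $p_0$ otherwise. Let $I(\theta):=\{i:\theta_i\neq0\}$.

\begin{lemma}\label{lem:directsum}
Let $\delta\in(0,\frac14]$. Suppose that under every $\theta$, an adaptive algorithm makes at most $N<\infty$ flips in expectation and outputs a set $\Ihat$ with $\PP_\theta(\Ihat=I(\theta))\geq1-\delta$. Then
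\[
N\geq\frac{dB\log(d/\delta)}{12\,\kl(p_0,p_1)}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the product distribution under which each $\theta_i$ equals $0$ with probability $\frac12$ and equals each $j\geq1$ with probability $\frac1{2B}$. Give each triple $(\theta,i,j)$ with $\theta_i=0$ and $1\leq j\leq B$ the weight $\mu(\theta,i,j)=\frac{2\nu(\theta)}{dB}$. These weights sum to $1$. For such a triple, let $\theta^{ij}$ be $\theta$ with its $i$th coordinate changed to $j$, and put
\[
\alpha(\theta,i,j):=\PP_{\theta^{ij}}\big(\Ihat=I(\theta)\big).
\]
The map $(\theta,i,j)\mapsto(\theta^{ij},i)$ is a bijection onto the pairs $(\theta',i)$ with $i\in I(\theta')$, and $\nu(\theta^{ij})=\nu(\theta)/B$. Therefore
\begin{equation}
\E_\mu\,\alpha=\frac2d\sum_{\theta'}\nu(\theta')\sum_{i\in I(\theta')}\PP_{\theta'}\big(\Ihat=I(\theta')\setminus\{i\}\big)\leq\frac{2\delta}d,\label{eq:alpha}
\end{equation}
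because the events in the inner sum are disjoint and each is a failure under $\theta'$.

Let $\tau_{ij}$ count the flips of coin $(i,j)$. This is the only coin on which $\theta$ and $\theta^{ij}$ differ. Lemma \ref{lem:change} with $E=\{\Ihat=I(\theta)\}$, followed by \eqref{eq:kl}, gives
\[
\E_\theta[\tau_{ij}]\,\kl(p_0,p_1)\geq\frac34\log\frac1{\alpha(\theta,i,j)}-\log2.
\]
Average this inequality over $\mu$. On the left we use $\sum_{i,j}\E_\theta[\tau_{ij}]\leq N$, and on the right we use Jensen's inequality and \eqref{eq:alpha}. The result is
\[
\frac{2N}{dB}\,\kl(p_0,p_1)\geq\frac34\log\frac d{2\delta}-\log2\geq\frac16\log\frac d\delta,
\]
where the last step holds because $d/\delta\geq8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $N<\infty$. In both constructions below the rewards do not depend on $\theta$, and each query can be simulated with at most one coin flip.

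\paragraph{Policies and values}
We use the self-loop states of \citet{amk13}, with a baseline action as in \citet{zc26}. Let
\[
d=S-1,\qquad B=A-1,\qquad\Delta=\frac{20\varepsilon}{\Hg^2}\leq\frac{1-\gamma}2,\qquad p_0=\gamma,\qquad p_1=\gamma+\Delta.
\]
The states are $1,\dots,d$, where every action has reward $1$, and an absorbing state $\bot$ with reward $0$. At state $i$, every action either stays at $i$ or moves to $\bot$. Action $j\leq B$ stays with probability equal to the bias of coin $(i,j)$. The baseline action $A$ stays with probability $\gamma+\Delta/2$.

A stationary policy that stays at $i$ with overall probability $q\in[\gamma,\gamma+\Delta]$ has value $v(q)=1/(1-\gamma q)$ there. Since $\gamma\geq\frac12$,
\[
v'(q)\geq\frac\gamma{(1-\gamma^2)^2}=\frac{\gamma}{(1+\gamma)^2}\Hg^2\geq\frac29\Hg^2.
\]
The best achievable $q$ is $\gamma+\Delta/2$ if $\theta_i=0$, and $\gamma+\Delta$ otherwise.

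Given a policy $\pihat$, let $\Ihat=\{i:\pihat(A\mid i)<\frac12\}$. If $i\in\Ihat$ and $\theta_i=0$, then $q\leq\gamma+\Delta/4$. If $i\notin\Ihat$ and $\theta_i\neq0$, then $q\leq\gamma+3\Delta/4$. Either mistake makes the loss at state $i$ at least $\frac29\Hg^2\cdot\frac\Delta4=\frac{10}9\varepsilon$. So every $\varepsilon$-optimal policy yields $\Ihat=I(\theta)$.

Similarly, the two possible values of $V^\star(i)$ differ by at least $\frac29\Hg^2\cdot\frac\Delta2>2\varepsilon$. So every $\varepsilon$-accurate estimate of $V^\star$ also determines $I(\theta)$.

Since $p_1\geq\frac12$ and $1-p_1\geq\frac{1-\gamma}2$, inequality \eqref{eq:kl} gives $\kl(p_0,p_1)\leq4\Hg\Delta^2=1600\varepsilon^2/\Hg^3$. For either task, Lemma \ref{lem:directsum} now shows that
\[
N\geq\frac{(S-1)(A-1)\Hg^3}{19200\,\varepsilon^2}\log\frac{S-1}\delta.
\]
Part 1 follows because $(S-1)(A-1)\geq SA/3$ and $\log\frac{S-1}\delta\geq\frac12\log\frac S\delta$.

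\paragraph{Q-functions}
If $\infnorm{\Qhat-Q^\star}\leq\varepsilon$, then $\max_a\Qhat(\cdot,a)$ is within $\varepsilon$ of $V^\star$. So the bound of part 1 applies to this task as well.

For the other term let
\[
d=(S-2)A,\qquad B=1,\qquad\Delta=\frac{5\varepsilon}{\Hg}\leq\frac18,\qquad p_0=\frac12,\qquad p_1=\frac12+\Delta.
\]
Two states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. Each of the $d$ pairs $z$ at the other states has reward $0$ and its own coin. It moves to $\top$ with probability equal to the bias $p$ of that coin, and to $\bot$ otherwise. Then $Q^\star(z)=\gamma\Hg p$. The two possible values differ by $5\gamma\varepsilon>2\varepsilon$, so an $\varepsilon$-accurate $\Qhat$ determines $I(\theta)$. By \eqref{eq:kl}, $\kl(p_0,p_1)\leq5\Delta^2=125\varepsilon^2/\Hg^2$, and Lemma \ref{lem:directsum} gives
\[
N\geq\frac{(S-2)A\Hg^2}{1500\,\varepsilon^2}\log\frac{(S-2)A}\delta\geq\frac{SA\Hg^2}{4500\,\varepsilon^2}\log A.
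\]
Averaging this bound with the bound of part 1 proves part 2. \qed

\end{document}
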